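\documentclass[a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{defi}{Definition}[section]
\newtheorem{theorem}[defi]{Theorem}
\newtheorem{prop}[defi]{Proposition}
\newtheorem{lemma}[defi]{Lemma}
\newtheorem{cor}[defi]{Corollary}
\newtheorem{remark}[defi]{Remark}
\theoremstyle{definition}
\newtheorem{ex}[defi]{Example}
\newtheorem{alg}[defi]{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\Span}{span}

\title{A Kalman-type criterion for rapid and fixed-time stabilization of switched linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

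\begin{abstract}
We determine which continuous-time switched linear systems can be stabilized with every prescribed decay rate under arbitrary switching.
The controller knows the active mode and may be any causal law whose inputs are locally bounded, uniformly in the switching signal.
All rates are attainable if and only if an increasing sequence of subspaces, formed from the convex combinations of the finitely many subsystems, reaches the state space.
The same condition characterizes rapid stabilization by linear dynamic compensators and stabilization in an arbitrarily short fixed time by continuous time-invariant feedback.
For two subsystems it is equivalent to rapid stabilization by static linear feedback with a common quadratic Lyapunov function, whereas for three subsystems quadratic functions do not suffice.
The condition is decidable for rational data, and a variant covers Lipschitz feedback that does not know the mode.
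\end{abstract}

\section{Introduction}
\label{sec:intro}

A switched linear system is made of finitely many linear control systems and a signal that selects the active one.
If this signal is imposed from outside and may change arbitrarily fast, it is not enough to stabilize each subsystem separately \cite{Lib03,SWMWK07}.
For a single subsystem the freedom of the designer is described by a classical equivalence: Kalman's rank condition holds if and only if every state can be steered to zero, and if and only if feedback can produce every decay rate \cite{Won67}.
We ask what becomes of this equivalence under arbitrary switching in continuous time.

Algebraic design methods give sufficient conditions by imposing a common structure on the closed-loop subsystems.
Simultaneous triangularization is used in \cite{HB13}.
Honecker, Gernandt, Wulff, Trunk and Reger \cite{HGWTR23} characterize when two subsystems can be \emph{rectified}, that is, given a common basis of eigenvectors; see \cite{SGHW26} for a data-based version.
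If the associated eigenvalues can be moved arbitrarily far to the left, then every decay rate is attainable.
However, an example in \cite{HGWTR23} shows that the eigenvalues of two controllable subsystems may be tied to each other.
This raises the question of which limitations belong to the method and which to the plant.
The same question applies to the sufficient conditions for finite-time stabilization in \cite{LPE26}, which require a dilation common to all subsystems.
For special classes of uncertain systems, related questions were studied with quadratic Lyapunov functions in \cite{Pet87,Wei90,PCR92}.

Necessary and sufficient conditions for a given rate are available, but they involve a search of unbounded size \cite{BMM09,BM15,ADG25}.
Even without inputs, it is undecidable whether the largest Lyapunov exponent is nonpositive \cite{SLL27}.
The closest result to ours is due to Picchiotti, Alves Lima and Girard \cite{PAG26}.
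They prove in \emph{discrete} time that arbitrarily fast and fixed-time stabilizability are equivalent, and they characterize both by a subspace recursion.
There a linear feedback makes all subsystems strictly triangular in one basis.
This mechanism is absent in continuous time: every rate may be attainable although no common eigenvector can be assigned (Example~\ref{ex:chains}), or although no feedback admits a common quadratic Lyapunov function (Example~\ref{ex:three}).

In this contribution we settle the continuous-time problem for any finite number of subsystems $(A_q,B_q)$ of any order $n$.
The criterion is $\cS_n=\R^n$, where
\begin{align}\label{eq:intro}
\cS_0=\{0\},\qquad
\cS_{k+1}=\bigcap_{\theta}\Big(\cS_k+\Big(\sum_q\theta_qA_q\Big)\cS_k+\sum_{q:\,\theta_q>0}\im B_q\Big)
\end{align}
and $\theta$ runs through all probability vectors.
For one subsystem this is Kalman's condition.
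If it fails, there is a decay rate that no causal controller with uniformly locally bounded inputs can exceed (Proposition~\ref{prop:lower}).
If it holds, every rate is attained by a Lipschitz state feedback, with gain and overshoot polynomial in the rate, and also by a linear dynamic compensator.
Moreover, a continuous time-invariant feedback then brings all states to zero within any prescribed time.
These controllers use the active mode.
The equivalences are collected in our main result, Theorem~\ref{thm:main}.

The main step is the construction of a convex Lyapunov function in Section~\ref{sec:char}.
The subspaces \eqref{eq:intro} need not be invariant under any feedback, and they need not put the subsystems into a common strict-feedback form.
We therefore work with the convex conjugate of the Lyapunov function and prescribe its normal derivative along one subspace $\cS_k^\perp$ after the other.
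The minimax theorem supplies these derivatives, and this is where the convex combinations enter.
In Section~\ref{sec:two} we return to two subsystems, the setting of \cite{HGWTR23}, and show that static linear feedback is then as powerful for rapid stabilization as any of the controllers above (Theorem~\ref{thm:two} and Algorithm~\ref{alg:two}).
Section~\ref{sec:note} treats feedback that does not know the mode, and the complexity of the criterion.

Notation: $|\cdot|$ is the Euclidean norm or the induced matrix norm, $\|\cdot\|_1$ is the $1$-norm or its induced norm, and $e_i$ is the $i$-th unit vector.
The symbols $\preceq$ and $\prec$ refer to the semidefinite order.
Smooth means $C^\infty$.

\section{Preliminaries and problem definition}

\subsection{Problem definition}

Let $A_q\in\R^{n\times n}$ and $B_q\in\R^{n\times p}$ for $q\in\cI=\{1,\ldots,N\}$, and fix $a\geq1$ with $|A_q|,|B_q|\leq a$ for all $q$.
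We study
\begin{align}\label{eq:sys}
\dot x=A_{s(t)}x+B_{s(t)}u .
\end{align}
A switching signal $s:[0,\infty)\to\cI$ is right-continuous and has finitely many jumps on bounded intervals.
No dwell time is imposed.
The controllers that we construct are static feedbacks
\begin{align}\label{eq:static}
u=\varphi_{s(t)}(x)
\end{align}
and linear dynamic compensators
\begin{align}\label{eq:dynamic}
\begin{bmatrix}u\\ \dot\xi\end{bmatrix}=E_{s(t)}\begin{bmatrix}x\\ \xi\end{bmatrix}
\end{align}
with constant matrices $E_q$.
The impossibility results hold for the following larger class.

\begin{defi}\label{def:strategy}
An \emph{admissible strategy} for the initial state $x_0$ assigns to each switching signal $s$ a measurable input $u_s$ such that
\begin{itemize}
\item[\rm(i)] $s=s'$ on $[0,t)$ implies $u_s=u_{s'}$ almost everywhere on $[0,t)$;
\item[\rm(ii)] $\sup_s\|u_s\|_{L^\infty(0,T)}<\infty$ for every $T>0$.
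\end{itemize}
The corresponding solutions are denoted by $x_s$.
The system \eqref{eq:sys} is \emph{rapidly stabilizable} if for all $x_0$ and $\alpha>0$ some admissible strategy achieves
\[
\sup_s\,\sup_{t\geq0}\,e^{\alpha t}|x_s(t)|<\infty .
\]
It is \emph{causally null controllable} if for every $x_0$ there are $T>0$ and an admissible strategy with $x_s(T)=0$ for all $s$.
\end{defi}

The problem is to characterize these two properties in terms of the matrices and to realize them by controllers \eqref{eq:static} or \eqref{eq:dynamic}.

\begin{remark}
The bound in {\rm(ii)} may depend on $x_0$ and $\alpha$.
Without it, every system with controllable subsystems would be causally null controllable: after the $k$-th switch, $k\geq0$, try to reach zero within time $2^{-k-1}T$.
One attempt succeeds because there are only finitely many switches in $[0,T]$.
Condition {\rm(ii)} excludes this use of unbounded inputs.
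\end{remark}

\subsection{Preliminary results}

We use the \L ojasiewicz inequality in the following form \cite[Corollary~2.6.7]{BCR98}.

\begin{theorem}\label{thm:loj}
Let $g$ and $r$ be continuous semialgebraic functions on a compact semialgebraic set, and let $g$ vanish wherever $r$ does.
Then $|g|^\ell\leq c\,|r|$ for some integer $\ell\geq1$ and some $c>0$.
\end{theorem}

We also use convex conjugation, whose role for linear differential inclusions is developed in \cite{GTHL06}.
Let $f:\R^n\to\R$ be strictly convex and $C^1$ with $f(z)/|z|\to\infty$ as $|z|\to\infty$.
Then its conjugate $V(x)=\max_z\,(z^\top x-f(z))$ is convex and $C^1$, and
\begin{align}\label{eq:conj}
\nabla V=(\nabla f)^{-1},\qquad V(\nabla f(z))=z^\top\nabla f(z)-f(z),
\end{align}
see \cite[Section~26]{Roc70}.

For $K\geq1$ let $\cH(K)$ be the set of functions $f:\R^n\to\R$ that are smooth outside the origin and satisfy
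\[
f(\lambda z)=\lambda^2f(z)\quad(\lambda\in\R),\qquad
I\preceq\nabla^2f(z)\preceq KI\quad(z\neq0).
\]
Such a function is $C^1$ on $\R^n$, and Euler's identity gives
\begin{align}\label{eq:euler}
z^\top\nabla f(z)=2f(z),\qquad |z|^2\leq2f(z)\leq K|z|^2 .
\end{align}
Integrating the Hessian along segments shows that $f$ is strictly convex, that $\nabla f$ is $K$-Lipschitz, and that its inverse $\nabla V$ is $1$-Lipschitz.
The conjugate is even and homogeneous of degree two, with
\begin{align}\label{eq:Vbounds}
K^{-1}|x|^2\leq2V(x)\leq|x|^2 .
\end{align}

\section{Kalman subspaces of a switched system}
\label{sec:subspaces}

Let $\Delta=\{\theta\in[0,1]^N:\sum_q\theta_q=1\}$.
For $\theta\in\Delta$ put
\[
A_\theta=\sum_q\theta_qA_q,\qquad \cB_\theta=\sum_{q:\,\theta_q>0}\im B_q .
\]
These are the drift and the input directions seen under fast switching that spends the fraction $\theta_q$ of the time in mode $q$.

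\begin{defi}\label{def:kalman}
For a subspace $\cW\subseteq\R^n$ let
\[
\Psi(\cW)=\bigcap_{\theta\in\Delta}\big(\cW+A_\theta\cW+\cB_\theta\big).
\]
The \emph{Kalman subspaces} of \eqref{eq:sys} are $\cS_0=\{0\}$ and $\cS_{k+1}=\Psi(\cS_k)$.
\end{defi}

The map $\Psi$ preserves inclusions and satisfies $\cW\subseteq\Psi(\cW)$.
Hence the sequence increases, it is constant for $k\geq n$, and $\cS_n$ is contained in every fixed point of $\Psi$.
Note that $\cS_1=\bigcap_q\im B_q$.
The condition $\rk B_1+\rk B_2\geq n+1$ used in \cite{HGWTR23} thus guarantees that the sequence leaves $\{0\}$.

\begin{lemma}\label{lem:cert}
We have $\cS_n\neq\R^n$ if and only if there are vectors $c_1,\ldots,c_d\in\R^n$, not all zero, points $\theta^1,\ldots,\theta^d\in\Delta$ and real numbers $g_{jl}$ with
\begin{align}\label{eq:cert}
\theta^j_q\,B_q^\top c_j=0,\qquad A_{\theta^j}^\top c_j=\sum_{l=1}^dg_{jl}c_l
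\qquad\text{for all $j$ and $q$.}
\end{align}
In this case the $c_j$ can be chosen as a basis of $\cS_n^\perp$.
\end{lemma}

\begin{proof}
Let $\cW=\{c_1,\ldots,c_d\}^\perp$.
Then \eqref{eq:cert} holds for some $g_{jl}$ precisely if each $c_j$ is orthogonal to $\cW+A_{\theta^j}\cW+\cB_{\theta^j}$.
This implies $\Psi(\cW)=\cW$ and hence $\cS_n\subseteq\cW\neq\R^n$.
Conversely, $\cS_n=\Psi(\cS_n)$ shows that $\cS_n^\perp$ is spanned by the union of the spaces $(\cS_n+A_\theta\cS_n+\cB_\theta)^\perp$.
Choose a basis from this union.
\end{proof}

A solution of \eqref{eq:cert} yields switching signals that limit every controller.

\begin{prop}\label{prop:lower}
Assume \eqref{eq:cert} and put $\|x\|_c=\max_j|c_j^\top x|$ and $\beta=\max_j\sum_l|g_{jl}|$.
Then every admissible strategy for $x_0$ satisfies
\begin{align}\label{eq:lower}
\sup_s\|x_s(T)\|_c\geq e^{-\beta T}\|x_0\|_c\qquad\text{for all $T>0$.}
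\end{align}
\end{prop}

\begin{proof}
By Definition~\ref{def:strategy}~(ii) and Gronwall's inequality, the $x_s$ have a common Lipschitz constant $L$ on $[0,T]$.
Let $h=T/k$ with an integer $k>\beta T$.
We construct $s$ on successive intervals of length $h$.

If $s$ is given on $[0,t)$, then $x(t)$ is determined by causality.
Choose $j$ with $|c_j^\top x(t)|=\|x(t)\|_c$.
On $[t,t+h)$ activate each mode $q$ for the time $\theta^j_qh$.
By \eqref{eq:cert} the input does not enter the derivative of $c_j^\top x$ on this interval, so
\[
\big|c_j^\top x(t+h)-c_j^\top x(t)-h\,c_j^\top A_{\theta^j}x(t)\big|\leq L'h^2,
\qquad L'=aL\max_l|c_l| .
\]
Since $|c_j^\top A_{\theta^j}x(t)|\leq\beta\|x(t)\|_c$, we obtain
\[
\|x(t+h)\|_c\geq(1-\beta h)\|x(t)\|_c-L'h^2 .
\]
Therefore $\|x(T)\|_c\geq(1-\beta h)^k\|x_0\|_c-L'Th$.
Letting $k\to\infty$ proves \eqref{eq:lower}.
\end{proof}

\begin{ex}\label{ex:source}
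In \cite[Example~3.7]{HGWTR23} the pairs
\[
A_1=-A_2=\begin{bmatrix}-1&0\\0&1\end{bmatrix},\qquad
B_1=\begin{bmatrix}1\\1\end{bmatrix},\qquad B_2=\begin{bmatrix}1\\-1\end{bmatrix}
\]
are shown to be rectifiable only if the paired eigenvalues satisfy $\lambda\mu=-1$, which rules out stability.
Here $\cS_1=\{0\}$.
Put $y_1=x_1-x_2$ and $y_2=x_1+x_2$.
In mode~1 we have $\dot y_1=-y_2$ and $\dot y_2$ is free.
In mode~2 we have $\dot y_2=y_1$ and $\dot y_1$ is free.
Thus \eqref{eq:cert} holds with $\beta=1$, and no admissible strategy for $x_0\neq0$ attains a rate above one.

This bound is sharp.
For $0<\alpha<1$ take $v_1=(1,\alpha)$ and $v_2=(-\alpha,1)$ in the $y$-coordinates.
Linear feedback can assign to $v_1,v_2$ the velocities $-\alpha v_1$, $(-1,-g)$ in mode~1 and $(-g,1)$, $-\alpha v_2$ in mode~2.
Write the closed-loop matrices in the basis $v_1,v_2$.
In each column, the diagonal entry plus the modulus of the other entry equals $-\alpha$ or $(1+\alpha-(1-\alpha)g)/(1+\alpha^2)$.
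For large $g$ the $1$-norm in this basis therefore decays with rate $\alpha$.
\end{ex}

\begin{ex}\label{ex:chains}
Let $n=3$, $B_1=B_2=e_3$ and $A_1=J:=e_1e_2^\top+e_2e_3^\top$, so that $\cS_1=\Span\{e_3\}$.

For $A_2=-J$ the choice $\theta=(\frac12,\frac12)$ gives $\cS_2=\cS_1$.
The recursion over the two vertices of $\Delta$ alone would reach $\R^3$.

For $A_2=J+e_1e_3^\top$ every pair $(A_\theta,e_3)$ is controllable.
Nevertheless $\cS_2=\cS_1$, because the planes $\Span\{e_3,\,e_2+\theta_2e_1\}$ meet only in $\cS_1$.

For $A_2=J+e_2e_1^\top$ we find $\cS_2=\Span\{e_2,e_3\}$ and $\cS_3=\R^3$.
A common closed-loop eigenvector would be proportional to both $(1,\lambda,\lambda^2)$ and $(1,\mu,\mu^2-1)$, which is impossible.
So the subsystems can be neither rectified nor simultaneously triangularized by feedback.
\end{ex}

\section{Characterization of rapid stabilizability}
\label{sec:char}

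In this section we show that \eqref{eq:cert} is the only obstruction.
The first lemma allows us to change the normal derivative of a convex function along a subspace by a given amount without losing convexity.

\begin{lemma}\label{lem:ext}
Let $f\in\cH(K)$ and let $\Pi$ be an orthogonal projector.
Let $\eta:\R^n\to\im\Pi$ be smooth outside the origin with $\eta(\lambda z)=\lambda\eta(z)$ for $\lambda\in\R$.
Put $G(z)=z^\top\eta(z)$ and let $M\geq1$ be a bound for $|\nabla^2G|$ on $\R^n\setminus\{0\}$.
Then there is $\tilde f\in\cH(4K+16M^2)$ with
\[
\nabla\tilde f(z)=4\big(\nabla f(z)+\eta(z)\big)\qquad\text{for all $z\in\ker\Pi$.}
\]
\end{lemma}

\begin{proof}
With $R=I-\Pi+2M\Pi$ define
\[
\tilde f(z)=4\Big(f(z)+\frac1{2M}\,G(Rz)+M^2|\Pi z|^2\Big).
\]
This function is even, homogeneous of degree two and smooth outside the origin.
The Hessian of the second term in the bracket lies between $-\frac12R^2$ and $\frac12R^2$, where $\frac12R^2=\frac12(I-\Pi)+2M^2\Pi$.
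The Hessian of the third term is $2M^2\Pi$.
Hence $2I\preceq\nabla^2\tilde f\preceq(4K+16M^2)I$.

Since $G(z)=(\Pi z)^\top\eta(z)$, we have $\nabla G=\eta$ on $\ker\Pi$.
For $z\in\ker\Pi$ we also have $Rz=z$.
So at such a point the second term has the gradient $\frac1{2M}R\eta(z)=\eta(z)$, and the gradient of the third term vanishes.
\end{proof}

The next proposition is the core of the paper.
Its proof borrows the patching of pointwise choices by a partition of unity from \cite{Art83,CP91}.
The addition of cross terms level by level is in the spirit of backstepping \cite{CP91} and hypocoercivity \cite{Vil09}.

\begin{prop}\label{prop:key}
Let $\cS_n=\R^n$.
There are $C,\kappa>0$ such that for every $\alpha\geq1$ there exist $K\leq C\alpha^\kappa$ and $f\in\cH(K)$ with
\begin{align}\label{eq:key}
z^\top(A_q+\alpha I)\nabla f(z)\leq K^2|B_q^\top z|^2
\qquad\text{for all $z\in\R^n$, $q\in\cI$.}
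\end{align}
\end{prop}

\begin{proof}
We call a quantity \emph{polynomially bounded} if it is at most $C\alpha^\kappa$ for all $\alpha\geq1$, with constants that depend only on the system.
Let $\Pi_k$ be the orthogonal projector onto $\cS_k$, and define
\[
r_k(z,\theta)=|\Pi_kz|+|\Pi_kA_\theta^\top z|+\sum_q\theta_q|B_q^\top z| .
\]
If $r_k(z,\theta)=0$, then $z$ is orthogonal to $\cS_k+A_\theta\cS_k+\cB_\theta$ and hence to $\cS_{k+1}$.
By Theorem~\ref{thm:loj} there are, for each $k$, constants $c$ and $\ell$ independent of $\alpha$ with
\begin{align}\label{eq:loj}
|\Pi_{k+1}z|^\ell\leq c\,r_k(z,\theta)\qquad\text{for $|z|=1$, $\theta\in\Delta$.}
\end{align}

We prove by descending induction on $k=n,\ldots,0$ that there are a polynomially bounded $K$ and $f\in\cH(K)$ with
\begin{align}\label{eq:ind}
z^\top(A_\theta+\alpha I)\nabla f(z)\leq-1+K\,r_k(z,\theta)
\qquad\text{for $|z|=1$, $\theta\in\Delta$.}
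\end{align}
For $k=n$ we have $\Pi_n=I$ and $r_n\geq1$, so $f(z)=\frac12|z|^2$ and $K=a+\alpha+1$ will do.
Now assume that $f$ and $K$ satisfy \eqref{eq:ind} with $k+1$ in place of $k$, and write $\Pi=\Pi_{k+1}$.

\emph{Step 1: a pointwise choice of the normal derivative.}
Let $Y=\{y\in\cS_{k+1}:|y|\leq K\}$ and
\[
\chi_q(z,y)=z^\top(A_q+\alpha I)\nabla f(z)+z^\top A_qy-K|\Pi z|-K|B_q^\top z| .
\]
Since $\min_{y\in Y}z^\top A_\theta y=-K|\Pi A_\theta^\top z|$, the induction hypothesis reads
\[
\max_{\theta\in\Delta}\,\min_{y\in Y}\,\sum_q\theta_q\chi_q(z,y)\leq-1\qquad\text{for $|z|=1$.}
\]
The sum is affine in $\theta$ and in $y$, and both sets are compact and convex.
By the minimax theorem, for every unit vector $z$ there is $y(z)\in Y$ with
\[
\chi_q(z,y(z))\leq-1\qquad\text{for all $q\in\cI$.}
\]

\emph{Step 2: a smooth choice.}
For $y\in Y$ the function $\chi_q(\cdot,y)$ is Lipschitz on the closed unit ball with constant $L=(5a+2\alpha)K$.
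Put $\rho=1/(2L)$ and take a maximal $\rho/2$-separated subset $\{z_i\}$ of the unit sphere.
It has at most $(1+4/\rho)^n$ elements.
Fix, independently of $\alpha$, a smooth $\psi:\R^n\to[0,1]$ that equals one on the ball of radius $\frac12$ and vanishes outside the unit ball.
For $|z|=1$ let
\[
\eta_0(z)=\frac{\sum_i\psi\big((z-z_i)/\rho\big)\,y(z_i)}{\sum_i\psi\big((z-z_i)/\rho\big)} .
\]
The denominator is at least one by maximality.
The value $\eta_0(z)$ is a convex combination of vectors $y(z_i)$ with $|z-z_i|\leq\rho$, so $\chi_q(z,\eta_0(z))\leq-\frac12$.
Define $\eta(0)=0$ and
\[
\eta(z)=\tfrac12|z|\,\big(\eta_0(z/|z|)-\eta_0(-z/|z|)\big)\in\cS_{k+1}\qquad(z\neq0).
\]
As $\chi_q(-z,-y)=\chi_q(z,y)$ and $\chi_q$ is affine in $y$, we have
\begin{align}\label{eq:eta}
\chi_q(z,\eta(z))\leq-\tfrac12\qquad\text{for $|z|=1$, $q\in\cI$.}
\end{align}
The numerator and the denominator of $\eta_0$, together with their derivatives up to order two, are bounded by a constant times $K\rho^{-2}(1+4/\rho)^n$.
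Hence the Hessian of $z^\top\eta(z)$, which is homogeneous of degree zero, is polynomially bounded.
Lemma~\ref{lem:ext} yields $\tilde f\in\cH(\tilde K)$ with polynomially bounded $\tilde K$ and $\nabla\tilde f=4(\nabla f+\eta)$ on $\ker\Pi$.

\emph{Step 3: the estimate away from $\ker\Pi$.}
Consider the functions
\[
\Phi_q(z)=z^\top(A_q+\alpha I)\nabla\tilde f(z)+2|z|^2-4K|z|\,|B_q^\top z| ,
\]
which are homogeneous of degree two.
For a unit vector $z\in\ker\Pi$ we have $z^\top\eta(z)=0$, so \eqref{eq:eta} gives $\Phi_q(z)=4\chi_q(z,\eta(z))+2\leq0$.
Thus $\Phi_q\leq0$ on $\ker\Pi$.
On the closed unit ball the $\Phi_q$ have a polynomially bounded Lipschitz constant $\tilde L$.
For $|z|=1$ and $\theta\in\Delta$ we conclude with \eqref{eq:loj} that
\[
\Phi_q(z)\leq\Phi_q(z-\Pi z)+\tilde L|\Pi z|\leq1+\big(\tilde L|\Pi z|\big)^\ell\leq1+c\tilde L^\ell\,r_k(z,\theta).
\]
Multiplying by $\theta_q$ and summing over $q$ gives
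\[
z^\top(A_\theta+\alpha I)\nabla\tilde f(z)\leq-1+\big(4K+c\tilde L^\ell\big)\,r_k(z,\theta).
\]
This is \eqref{eq:ind} for $\tilde f$ and the constant $\max\{\tilde K,4K+c\tilde L^\ell\}$, and the induction is complete.

For $k=0$ and $\theta=e_q$ the right-hand side of \eqref{eq:ind} is $-1+K|B_q^\top z|\leq K^2|B_q^\top z|^2$.
Now \eqref{eq:key} follows by homogeneity.
\end{proof}

We derive three kinds of controllers from \eqref{eq:key}.
The first extends the polynomial overshoot estimate for a single controllable pair \cite{CGLW05} to arbitrary switching.

\begin{cor}\label{cor:lip}
Let $f\in\cH(K)$ satisfy \eqref{eq:key} and let $V$ be its conjugate.
The feedback
\begin{align}\label{eq:feedback}
\varphi_q(x)=-K^2B_q^\top\nabla V(x)
\end{align}
is homogeneous of degree one and $aK^2$-Lipschitz.
It achieves $\dot V\leq-2\alpha V$ and $|x(t)|\leq\sqrt K\,e^{-\alpha t}|x(0)|$ for all switching signals.
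\end{cor}

\begin{proof}
With $z=\nabla V(x)$ we have $x=\nabla f(z)$ and
\[
z^\top\big(A_qx+B_q\varphi_q(x)\big)=z^\top A_q\nabla f(z)-K^2|B_q^\top z|^2\leq-\alpha z^\top x=-2\alpha V(x).
\]
The remaining claims follow from \eqref{eq:Vbounds} and the Lipschitz bound for $\nabla V$.
\end{proof}

The second controller can be read as a relaxed rectification: the common eigenbasis is replaced by a spanning set, and diagonal matrices by diagonally dominant ones.
The passage from a Lyapunov norm to a linear compensator is known \cite{BMM09,BM15}; we include it for completeness.

\begin{cor}\label{cor:dyn}
Let $\cS_n=\R^n$ and $\alpha>0$.
There are a matrix $Q\in\R^{n\times d}$ of rank $n$ and matrices $U_q$, $\Lambda_q$ such that
\begin{align}\label{eq:lift}
A_qQ+B_qU_q=Q\Lambda_q,\qquad(\Lambda_q)_{ii}+\sum_{j\neq i}|(\Lambda_q)_{ji}|\leq-\alpha
\end{align}
for all $q$ and $i$.
Moreover, a compensator \eqref{eq:dynamic} of order $d-n$ makes the closed loop exponentially stable with rate $\alpha$, uniformly in $s$.
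\end{cor}

\begin{proof}
Take $V$ and $\varphi_q$ from Corollary~\ref{cor:lip} for the rate $\alpha+2$.
Then $\|x\|=\sqrt{2V(x)}$ is a norm.
Put $b_q(x)=A_qx+B_q\varphi_q(x)$.
Since $\nabla V$ is $1$-Lipschitz, a sufficiently small $h\in(0,1/(\alpha+1))$ satisfies
\[
\|x+hb_q(x)\|^2\leq1-2(\alpha+2)h+h^2|b_q(x)|^2\leq\big(1-(\alpha+1)h\big)^2
\]
for all $q$ and all $x$ with $\|x\|=1$.
Choose $v_1,\ldots,v_d$ of norm one such that the convex hull of the $\pm v_i$ contains the ball of radius $(1-(\alpha+1)h)/(1-\alpha h)<1$.
Then $v_i+hb_q(v_i)=\sum_j(P_q)_{ji}v_j$ with $\|P_q\|_1\leq1-\alpha h$.
Let $Q$ and $U_q$ have the columns $v_i$ and $\varphi_q(v_i)$, and put $\Lambda_q=(P_q-I)/h$.
This gives \eqref{eq:lift} and $\|e^{t\Lambda_q}\|_1\leq e^{-\alpha t}$ for $t\geq0$.

Complete $Q$ by rows $Q'$ to an invertible matrix and define $\zeta$ by $x=Q\zeta$, $\xi=Q'\zeta$.
The compensator $u=U_{s(t)}\zeta$, $\dot\xi=Q'\Lambda_{s(t)}\zeta$ yields $\dot\zeta=\Lambda_{s(t)}\zeta$.
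\end{proof}

The third controller uses the polynomial growth of $K$.
The principle that a quantitative rapid stabilization leads to convergence in finite time is known from \cite{CN17}, where the rate is increased in time.
Here we superpose the functions for different rates, which gives a time-invariant feedback.

\begin{prop}\label{prop:fixed}
Let $\cS_n=\R^n$ and $T>0$.
There are continuous maps $\varphi_q$, of class $C^1$ outside the origin and with $\varphi_q(0)=0$, such that all solutions of \eqref{eq:sys}, \eqref{eq:static} vanish for $t\geq T$.
A positive definite and radially unbounded $C^1$ function $V$ is nonincreasing along all of these solutions.
\end{prop}

\begin{proof}
Let $\gamma$ be large.
For $j\geq1$ take $f_j$ and $K_j$ from Proposition~\ref{prop:key} for the rate $\alpha_j=\gamma j^4$.
Define
\begin{gather*}
\omega_j(\tau)=\frac{\tau^{1+1/j}+\tau^{3-1/j}}{j^2K_j^5},\qquad H_j=\omega_j(f_j),\\
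H=\sum_{j\geq1}H_j,\qquad w=\sum_{j\geq1}K_j^2\,\omega_j'(f_j).
\end{gather*}
On bounded sets $f_j$ and $\nabla f_j$ are $O(K_j)$, and $\omega_j'(f_j)=O(j^{-2}K_j^{-3})$.
On compact subsets of $\R^n\setminus\{0\}$ we also have $\omega_j''(f_j)=O(j^{-2}K_j^{-4})$.
Hence $H$ is $C^1$ and $w$ is continuous, and outside the origin they are $C^2$ and $C^1$, respectively.
Each $\omega_j$ is convex with $\omega_j'>0$ on $(0,\infty)$, so $\nabla^2H\succ0$ outside the origin.
Moreover $H\geq H_1$, and $H_1$ grows like $|z|^4$.

Let $V$ be the conjugate of $H$, write $z=\nabla V(x)$, and put $\varphi_q(x)=-w(z)B_q^\top z$.
The regularity of $\varphi_q$ follows from \eqref{eq:conj} and the inverse function theorem.
We have $\omega_j(\tau)\leq\tau\omega_j'(\tau)\leq3\omega_j(\tau)$ and $x=\sum_j\omega_j'(f_j(z))\nabla f_j(z)$.
Therefore \eqref{eq:conj}, \eqref{eq:euler} and \eqref{eq:key} give
\begin{align}\label{eq:Vdot}
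H(z)\leq V(x)\leq5H(z),\qquad\dot V\leq-2\sum_j\alpha_jH_j(z)\leq-\tfrac25\gamma V .
\end{align}
This proves the claims about $V$.
It remains to bound the time that a solution spends outside the origin.

For $z\neq0$ let $\sigma=\big|\log|z|^2\big|$ and $m=\max\{|z|^2,|z|^6\}$.
The larger of $|z|^{2(1+1/j)}$ and $|z|^{2(3-1/j)}$ equals $me^{-\sigma/j}$.
So \eqref{eq:euler} implies
\begin{align}\label{eq:Hj}
\frac{m\,e^{-\sigma/j}}{8j^2K_j^5}\leq H_j(z)\leq\frac{2m\,e^{-\sigma/j}}{j^2}.
\end{align}
Put $\bar\sigma=\max\{\sigma,\sqrt\gamma\}$ and $i=\lceil\bar\sigma\rceil$.
Then $\alpha_i\leq i^6$, and $i^2K_i^5$ is bounded by a polynomial in $\bar\sigma$ that does not depend on $\gamma$.
For sufficiently large $\gamma$ and all $z\neq0$ it follows that
\begin{align}\label{eq:H}
8m\,e^{-\sqrt{\bar\sigma}}\leq H_i(z)\leq H(z)\leq4m .
\end{align}
Since $|\log m|\leq3\sigma$, the number $y=\log V(x)$ then satisfies $|y|\leq4\bar\sigma$.

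Suppose that $|y|>4\sqrt\gamma$.
Then $\sigma=\bar\sigma\geq|y|/4$.
By \eqref{eq:Hj} and \eqref{eq:H}, the terms $H_j$ with $j<\sqrt\sigma$ add up to at most $4me^{-\sqrt\sigma}\leq H/2$.
All other terms have $\alpha_j\geq\gamma\sigma^2$.
Hence \eqref{eq:Vdot} yields $\dot V\leq-\gamma\sigma^2H$ and $\dot y\leq-\gamma y^2/80$.
For $|y|\leq4\sqrt\gamma$ we use $\dot y\leq-\frac25\gamma$.
The time spent outside the origin is therefore at most
\[
\frac{5}{2\gamma}\cdot8\sqrt\gamma+2\int_{4\sqrt\gamma}^\infty\frac{80}{\gamma y^2}\,dy=20\gamma^{-1/2}+40\gamma^{-3/2},
\]
which is less than $T$ for large $\gamma$.
A solution cannot leave the origin because $V$ does not increase.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
For the switched system \eqref{eq:sys} the following are equivalent.
All bounds are uniform in the switching signal.
\begin{itemize}
\item[\rm(a)] $\cS_n=\R^n$.
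\item[\rm(b)] The system is rapidly stabilizable.
\item[\rm(c)] The system is causally null controllable.
\item[\rm(d)] There are $C,\kappa>0$ such that for every $\alpha\geq1$ some feedback \eqref{eq:static}, homogeneous of degree one and with Lipschitz constant $C\alpha^\kappa$, achieves
\[
|x(t)|\leq C\alpha^\kappa e^{-\alpha t}|x(0)| .
\]
\item[\rm(e)] For every $\alpha>0$ some linear compensator \eqref{eq:dynamic}, whose order may depend on $\alpha$, makes the closed loop exponentially stable with rate $\alpha$.
\item[\rm(f)] For every $T>0$ some continuous feedback \eqref{eq:static}, locally Lipschitz outside the origin, achieves $x(t)=0$ for $t\geq T$ from all initial states, together with a bound $|x(t)|\leq\omega(|x(0)|)$, $t\geq0$, for some $\omega$ of class $\mathcal K_\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
Condition (a) implies (d) by Proposition~\ref{prop:key} and Corollary~\ref{cor:lip}.
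It implies (e) by Corollary~\ref{cor:dyn} and (f) by Proposition~\ref{prop:fixed}.

The closed loops in (d), (e) and (f) have unique forward solutions that are bounded uniformly in $s$.
They therefore define admissible strategies, where we take $\xi(0)=0$ in (e).
Thus each of (d) and (e) implies (b), and (f) implies (c).

If (a) fails, choose the $c_j$ in Lemma~\ref{lem:cert} as a basis of $\cS_n^\perp$ and take $x_0\notin\cS_n$.
Then $\|x_0\|_c>0$, and \eqref{eq:lower} excludes both (b) and (c).
\end{proof}

\section{Construction of linear feedback for two subsystems}
\label{sec:two}

The feedback \eqref{eq:feedback} is linear if $f$ is quadratic.
For two subsystems a quadratic Lyapunov function is always available.
The reason is that two positive semidefinite matrices can be diagonalized by one congruence.

\begin{theorem}\label{thm:two}
Let $N=2$.
The conditions of Theorem~\ref{thm:main} hold if and only if for every $\alpha>0$ there are $X\succ0$ and $Y_1,Y_2\in\R^{p\times n}$ with
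\begin{align}\label{eq:lmi}
L_q:=A_qX+XA_q^\top+B_qY_q+Y_q^\top B_q^\top+2\alpha X\prec0,\qquad q=1,2 .
\end{align}
In this case the linear feedback $u=F_{s(t)}x$ with $F_q=Y_qX^{-1}$ attains the rate $\alpha$, with the common Lyapunov function $x^\top X^{-1}x$.
\end{theorem}

\begin{proof}
Multiplying \eqref{eq:lmi} by $X^{-1}$ from both sides proves the last statement and hence the sufficiency.

Now assume that \eqref{eq:lmi} has no solution for some $\alpha$.
Then the range of the linear map $(X,Y_1,Y_2)\mapsto(X,-L_1,-L_2)$, with $X$ symmetric, misses the open cone of positive definite triples.
By separation, a nonzero triple $(Z_0,Z_1,Z_2)$ of positive semidefinite matrices is orthogonal to this range for the trace inner product.
This means
\[
B_q^\top Z_q=0,\qquad Z_0=\sum_{q=1}^2\big(Z_qA_q+A_q^\top Z_q+2\alpha Z_q\big).
\]
In particular $Z=Z_1+Z_2\neq0$.
For $x\in\ker Z$ we have $Z_1x=Z_2x=0$ and thus $x^\top Z_0x=0$.
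It follows that
\begin{align}\label{eq:kerZ}
0=Z_0x=Z_1A_1x+Z_2A_2x\qquad\text{for all $x\in\ker Z$.}
\end{align}

Write $Z=QQ^\top$ with $Q$ of full column rank.
Since $0\preceq Z_1\preceq Z$, we have $Z_1=QDQ^\top$ with $0\preceq D\preceq I$.
After multiplying $Q$ from the right by an orthogonal matrix, $D$ is diagonal.
Let $c_j$ be the columns of $Q$ and put $\theta^j=(D_{jj},1-D_{jj})\in\Delta$.
Then
\[
Z_q=\sum_j\theta^j_q\,c_jc_j^\top,\qquad q=1,2 .
\]
From $B_q^\top Z_qB_q=0$ we get $\theta_q^jB_q^\top c_j=0$.
Equation \eqref{eq:kerZ} becomes $\sum_j(c_j^\top A_{\theta^j}x)\,c_j=0$ for $x\in\ker Z$.
As the $c_j$ are linearly independent, each $A_{\theta^j}^\top c_j$ lies in $(\ker Z)^\perp=\im Q$.
Hence \eqref{eq:cert} holds and $\cS_n\neq\R^n$.
\end{proof}

For $N=2$ the intersection defining $\Psi$ reduces to finitely many explicit terms.
Let $\cW=\im W$ and $0<\tau<1$.
For $\theta=(\tau,1-\tau)$ the space $\cW+A_\theta\cW+\cB_\theta$ is the image of the pencil
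\begin{align}\label{eq:pencil}
P(\tau)=\begin{bmatrix}W&(\tau A_1+(1-\tau)A_2)W&B_1&B_2\end{bmatrix}.
\end{align}

\begin{lemma}\label{lem:finite}
Let $\Theta\subset(0,1)$ have at least $n+1$ elements and contain the at most $n$ points of $(0,1)$ where $\rk P(\tau)$ is not maximal.
Then
\[
\bigcap_{0<\tau<1}\im P(\tau)=\bigcap_{\tau\in\Theta}\im P(\tau).
\]
\end{lemma}

\begin{proof}
Let $r$ be the maximal rank and let $x$ belong to the right-hand side.
The minors of order $r+1$ of $[P(\tau)\;\;x]$, if any, are polynomials of degree at most $n$ that vanish on $\Theta$.
So they vanish identically, and $x\in\im P(\tau)$ whenever $\rk P(\tau)=r$.
The remaining points lie in $\Theta$.
\end{proof}

\begin{alg}\label{alg:two}
For two subsystems the following procedure either shows that the attainable rates are bounded or returns a linear feedback with a prescribed rate.
\begin{itemize}
\setlength{\itemindent}{2em}
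\item[\bfseries Step 1] Set $\cS_0=\{0\}$.
\item[\bfseries Step 2] Given $\cS_k=\im W$, form \eqref{eq:pencil} and choose $\Theta$ as in Lemma~\ref{lem:finite}.
\item[\bfseries Step 3] Obtain $\cS_{k+1}$ by intersecting the spaces $\im P(\tau)$, $\tau\in\Theta$, and $\im[W\;\;A_qW\;\;B_q]$, $q=1,2$. Return to Step~2 until $\cS_n$ is found.
\item[\bfseries Step 4] If $\cS_n\neq\R^n$, stop. Proposition~\ref{prop:lower} bounds the rate.
\item[\bfseries Step 5] Otherwise choose any $\alpha>0$, solve \eqref{eq:lmi} and set $F_q=Y_qX^{-1}$.
\end{itemize}
\end{alg}

\begin{ex}\label{ex:design}
With $J$ from Example~\ref{ex:chains} let
\[
A_1=J,\quad B_1=\begin{bmatrix}0&e_3\end{bmatrix},\qquad
A_2=e_1e_3^\top,\quad B_2=\begin{bmatrix}e_2&e_3\end{bmatrix}.
\]
A common closed-loop eigenvector is proportional to $(1,\lambda,\lambda^2)$ and has the eigenvalues $\lambda$ and $\mu=\lambda^2$.
One of the three eigenvalues $\lambda$ is real, so no rectification is stable.
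The homogenization in \cite[Theorem~6]{LPE26} does not apply either.
It requires a matrix $G_0$ with $G_0B_q=0$ and $\im(A_qG_0-G_0A_q-A_q)\subseteq\im B_q$ for both $q$, and evaluating the inclusion for $q=1$ at $e_3$ would give $e_2\in\im B_1$.

The Kalman subspaces are $\cS_1=\Span\{e_3\}$, $\cS_2=\Span\{e_2,e_3\}$ and $\cS_3=\R^3$.
They do not give a strict-feedback form, since $A_2\cS_1\not\subseteq\cS_2+\im B_2$.
For $\alpha\geq1$ take
\[
X=\begin{bmatrix}1&-2\alpha&-2\alpha^2\\-2\alpha&6\alpha^2&-7\alpha^3\\-2\alpha^2&-7\alpha^3&65\alpha^4\end{bmatrix}\succ0 .
\]
On $\ker B_q^\top$ the form $z^\top(A_q+\alpha I)Xz$ equals $-\alpha z_1^2-\alpha^3z_2^2$ for $q=1$ and $(\alpha-2\alpha^2)z_1^2$ for $q=2$.
Both are negative definite there.
Hence \eqref{eq:lmi} holds with $Y_q=-gB_q^\top$ for all sufficiently large $g$.
\end{ex}

\begin{ex}\label{ex:three}
Theorem~\ref{thm:two} does not extend to three subsystems.
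Let $n=3$ and
\begin{align*}
A_1&=e_1e_3^\top,&A_2&=e_2e_3^\top,&A_3&=-e_1e_3^\top,\\
B_1&=\begin{bmatrix}e_2&e_3\end{bmatrix},&B_2&=\begin{bmatrix}e_1&e_3\end{bmatrix},&B_3&=\begin{bmatrix}e_1-e_2&e_3\end{bmatrix}.
\end{align*}
Then $\cS_1=\Span\{e_3\}$.
We have $A_qe_3\notin\im B_q$ for each $q$, and $\cB_\theta=\R^3$ unless $\theta$ is a vertex of $\Delta$.
So $\cS_2=\R^3$ and every rate is attainable.

Suppose that for some feedback, linear or not, a function $x^\top X^{-1}x$ with $X\succ0$ has a negative derivative at all $x\neq0$ in all modes.
Evaluating at $x=Xz$ gives $z^\top A_qXz<0$ for nonzero $z\in\ker B_q^\top$.
For $z=e_1$, $e_2$ and $e_1+e_2$ this reads
\[
X_{31}<0,\qquad X_{32}<0,\qquad X_{31}+X_{32}>0,
\]
a contradiction.
Thus the system is not even quadratically stabilizable.
\end{ex}

\section{A note on unknown modes and on complexity}
\label{sec:note}

If the active mode is not measured, the input matrices are averaged as well.
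Let $\hat\cS_k$ be defined as $\cS_k$, but with $\cB_\theta$ replaced by $\im\sum_q\theta_qB_q$.

\begin{cor}\label{cor:unknown}
We have $\hat\cS_n=\R^n$ if and only if for every $\alpha>0$ there is a globally Lipschitz map $\varphi$ with $\varphi(0)=0$ such that $u=\varphi(x)$ makes \eqref{eq:sys} globally exponentially stable with rate $\alpha$, uniformly in $s$.
\end{cor}

\begin{proof}
Add the integrator $\dot u=v$ and regard $(x,u)$ as the state and $v$ as the input.
By induction, the $(k+1)$-th Kalman subspace of this extended system is $\hat\cS_k\times\R^p$.

Let $\hat\cS_n=\R^n$ and $\alpha\geq1$.
Take $\hat f$ from Proposition~\ref{prop:key} for the extended system.
Then $f(z)=\hat f(z,0)$ belongs to $\cH(K)$, and $\nabla\hat f(z,0)=(\nabla f(z),w(z))$ with a Lipschitz map $w$ satisfying $w(0)=0$.
At $(z,0)$ the inequality \eqref{eq:key} reads
\[
z^\top\big(A_q\nabla f(z)+B_qw(z)\big)\leq-2\alpha f(z).
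\]
With the conjugate $V$ of $f$, the feedback $\varphi=w\circ\nabla V$ gives $\dot V\leq-2\alpha V$ in every mode.

Conversely, let $\varphi$ attain the rate $\alpha$ and suppose that $x_0\notin\hat\cS_n$.
The functions $t\mapsto\varphi(x_s(t))$ are Lipschitz, uniformly in $s$.
Their derivatives form an admissible strategy for the state $(x_0,\varphi(x_0))$ of the extended system, and this strategy attains the rate $\alpha$.
Lemma~\ref{lem:cert} and Proposition~\ref{prop:lower} give $\alpha\leq\beta$, where $\beta$ does not depend on $\varphi$.
\end{proof}

Finally we determine the complexity of the criterion when the number of subsystems is not fixed.
The reduction passes through rank deficiency in a matrix polytope, as does the hardness proof for stability in \cite{GO09}.

\begin{prop}\label{prop:complexity}
For rational matrices, with $n$, $p$ and $N$ part of the input, deciding whether $\cS_n\neq\R^n$ is complete for the existential theory of the reals.
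In particular, rapid stabilizability is decidable and coNP-hard.
\end{prop}

\begin{proof}
Adding zero vectors, we may take $d=n$ in Lemma~\ref{lem:cert}.
This gives an existential sentence of polynomial size.

By \cite[Lemma~3.9]{Sch13} it is complete for this theory to decide whether finitely many rational polynomials of degree at most two have a common zero in the unit ball.
With one more variable and one more equation we may assume that all common zeros lie on the unit sphere of some $\R^d$.
Substitute $\sum_q\theta_qa_q$ for the unknown, where $a_1,\ldots,a_N$ are the $N=2d$ vectors $\pm d\,e_i$, whose convex hull contains this sphere.
Homogenizing with $\sum_q\theta_q=1$ leads to the question whether some $\theta\in\Delta$ satisfies $\theta^\top Q_i\theta=0$ for given matrices $Q_i\in\R^{N\times N}$.
We add all matrices $e_je_l^\top-e_le_j^\top$ to this list, which does not change the answer.

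Let $M_q$ have the columns $Q_ie_q$ and consider the system $\dot\xi=M_{s(t)}y$, $\dot y=u$.
Its subspace $\cS_1$ is $\{\xi=0\}$.
If a common zero $\theta$ exists, then the single vector $c_1=(\theta,0)$ with $\theta^1=\theta$ solves \eqref{eq:cert}.
Otherwise, let $\theta\in\Delta$ and $z^\top\sum_q\theta_qM_q=0$, that is, $z^\top Q_i\theta=0$ for all $i$.
The skew-symmetric matrices force $z$ to be a multiple of $\theta$, and hence $z=0$.
So every convex combination of the $M_q$ is surjective and $\cS_2$ is the whole state space.
\end{proof}

\section{Conclusion}

For controllers that know the active mode and use uniformly locally bounded inputs, the equivalence of Kalman's condition, null controllability and rapid stabilizability persists under arbitrary switching.
The Krylov subspaces have to be intersected, at every step, over all convex combinations of the subsystems.
When the resulting sequence reaches the state space, one family of convex functions provides Lipschitz feedback with polynomial overshoot, linear compensators and fixed-time feedback.
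Otherwise explicit switching signals limit the decay rate.

For two subsystems, static linear feedback attains every rate whenever any admissible strategy does, including cases in which no common eigenvector can be assigned.
For three or more subsystems quadratic Lyapunov functions are not sufficient.
We have not decided whether static linear feedback with a nonquadratic Lyapunov function always suffices in that case, and we have not determined the smallest exponent $\kappa$ in Theorem~\ref{thm:main}.

\end{document}
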